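\documentclass[preprint, authoryear, 12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ee}{\mathbb E}
\newcommand{\te}{\widetilde{\mathbb E}}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the law of the iterated logarithm for the $L_1$ and $L_p$ errors of linear wavelet and kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The law of the iterated logarithm (LIL) is known for the centered integrated squared error of wavelet and kernel density estimators. We prove it for the $L_p$ error, for all $1\le p<\infty$ and in every dimension. For the $L_1$ error of the linear wavelet estimator, bias included, nothing is assumed about the density. The number of cells per unit volume may grow at any rate between $\log\log n$ and $n$, and the lower threshold is sharp. We also obtain a central limit theorem, moderate deviations and the asymptotic variance of the $L_1$ error for every density. For kernel estimators with a continuously decreasing bandwidth, the LIL holds for the stochastic $L_1$ error of every density, but it can fail for the true error. With bandwidth $n^{-1/5}$, there is a bounded density whose $L_1$ error exceeds its mean by a multiple of $\sqrt{\log n/n}$ infinitely often.
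\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider independent random vectors $X,X_1,X_2,\dots$ in $\rr^d$, each with law $P$ and density $f$. Given a bounded, compactly supported scaling function $\phi$ and resolution levels $j_n$, the linear wavelet estimator of $f$ (Doukhan and Le\'on, 1990; Kerkyacharian and Picard, 1992) is
\begin{equation}\label{fn}
f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac x{h_n},\frac{X_i}{h_n}\Big),
\end{equation}
where $h_n=2^{-j_n}$ and $K(s,u)=\sum_{k\in\zz^d}\phi(s-k)\phi(u-k)$. The Haar function gives the histogram. With $K(s,u)=K_0(s-u)$ and arbitrary $h_n>0$, the same formula gives the kernel estimator.

The fluctuations of the $L_2$ error are well understood. Central limit theorems (CLT) are due to Hall (1984) for kernels and to Zhang and Zheng (1999) for wavelets. The corresponding laws of the iterated logarithm are due to Gin\'e and Mason (2004) and Lu (2012). These proofs write the squared error as a $U$-statistic, and Lu points out that this is not available when $p\ne2$.

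The case $p=1$ matters most, since the $L_1$ error is twice the total variation distance and is defined for every density. Devroye and Gy\"orfi (1985) asked for the limit law of $\|f_n-f\|_1$. Under regularity assumptions on $f$, CLTs were proved by Cs\"org\H o and Horv\'ath (1988) and Horv\'ath (1991), and for histograms by Berlinet, Devroye and Gy\"orfi (1995). Mason (see Eggermont and LaRiccia, 2001) and Gin\'e, Mason and Zaitsev (2003), abbreviated (GMZ), proved a CLT for every density on $\rr$. It concerns the stochastic error $\|f_n-\ee f_n\|_1$ of a kernel estimator and requires $nh_n^2\to\infty$. In that setting Zaitsev (2003, 2018) obtained moderate deviations in ratio form, in zones that depend on $f$.

Less is known about almost sure behavior. The bounded difference inequality gives
\begin{equation}\label{dev}
\|f_n-f\|_1-\ee\|f_n-f\|_1=O\big(\sqrt{\log n/n}\big)\quad\text{a.s.}
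\end{equation}
for every density (Devroye, 1991). Gao (2008) proved moderate deviations and a LIL for $\|f_n-\ee f_n\|_1$ without subtracting its mean; under our hypotheses that mean is of larger order than the fluctuations. To our knowledge no LIL for the centered error has been proved for a finite $p\ne2$. We prove one here.

Fix $p\in[1,\infty)$. Let the target $g_n$ be either $f$ for all $n$ or $\ee f_n$ for all $n$. Put $B_n=\ee f_n-g_n$ and $b_n=\sqrt{nh_n^d}\,B_n$. Our statistic is
\begin{equation}
T_n=n^{p/2}h_n^{d(p-1)/2}\big(\|f_n-g_n\|_p^p-\ee\|f_n-g_n\|_p^p\big),\qquad\sigma_n^2=\Var T_n .
\end{equation}
For $p=1$ the normalizing factor is $\sqrt n$. We write $|\cdot|$ for the maximum norm on $\rr^d$ and use the following conditions.

\smallskip
\noindent(K): $K$ is bounded and measurable, $K(s+k,u+k)=K(s,u)$ for $k\in\zz^d$, and $\int K(s,u)\,du=1$ for almost every $s$. For some integer $A$, $K(s,u)=0$ when $|s-u|>A$.

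\smallskip
\noindent(f): If $p>1$, then $f$ is bounded and $\sup_n\|b_n\|_\infty<\infty$. If $p=1$, nothing is assumed.

\smallskip
\noindent(B1): $h_n\to0$ and $nh_n^d\to\infty$.

\smallskip
\noindent(B2): $h_n^d(\log\log n)^{2p-1}\to0$.

\smallskip
\noindent(B3): One of the following holds.
\begin{enumerate}
\item[(a)] The number of $m\le n$ with $h_{m+1}\ne h_m$ is at most $(\log n)^{1+o(1)}$.
\item[(b)] $K(s,u)=K_0(s-u)$ with $\|K_0(t\,\cdot)-K_0\|_1\le C(t-1)$ for $1\le t\le2$. The sequence $h_n$ is nonincreasing, and for $m\le n$ with $h_m\le2h_n$,
\[
\sqrt{nh_n^d}\,\big(\|B_n-B_m\|_2+\|B_n-B_m\|_\infty\big)\le C\log(h_m/h_n).
\]
\end{enumerate}

Wavelet kernels satisfy (K) (H\"ardle et al., 1998, Chapter 8), and (B1) is the usual condition for consistency (Devroye, 1983). Under (B1), condition (B3)(a) is automatic for wavelets with nondecreasing $j_n$. It also covers the blockwise constant bandwidths of Gin\'e and Mason and of Lu. The bias condition in (B3)(b) is empty when $g_n=\ee f_n$. When $g_n=f$, it follows from Taylor's formula if $K_0$ has order $r$, $f$ is $C^r$ with derivatives of order $r$ in $L_2\cap L_\infty$, and $nh_n^{2r+d}=O(1)$.

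\begin{theorem}\label{LIL}
Assume (K), (f) and (B1)--(B3). Then $\sigma_n$ is bounded and
\begin{equation}\label{lil}
\limsup_{n\to\infty}\Big(\pm\frac{T_n}{\sqrt{2\log\log n}}-\sigma_n\Big)=0\quad\text{a.s.}
\end{equation}
If $\liminf\sigma_n>0$, then the set of limit points of $T_n/(\sigma_n\sqrt{2\log\log n})$ is almost surely $[-1,1]$.
\end{theorem}

To describe $\sigma_n$, let $\mathcal W$ be white noise on $\rr^d$ and let $G(s)=\int K(s,u)\mathcal W(du)$. For wavelets this is the process that Gin\'e and Nickl (2010) used for the supremum norm. Set $\chi(z)=|z|^{p-1}\sgn z$,
\[
H_{n,x}(u)=\sqrt{f(x)}\,G(x/h_n+u)+b_n(x+h_nu),
\]
and
\begin{equation}\label{vs}
\begin{split}
\varsigma_n^2={}&\iint\Cov\big(|H_{n,x}(0)|^p,|H_{n,x}(u)|^p\big)\,du\,dx\\
&-\Big(p\int f(x)\,\ee\chi(H_{n,x}(0))\,dx\Big)^2 .
\end{split}
\end{equation}

\begin{theorem}\label{CLT}
Assume (K), (f) and (B1).
\begin{enumerate}
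\item[(i)] $\sigma_n$ is bounded and $\sigma_n^2=\varsigma_n^2+o(1)$.
\item[(ii)] Let $a_n\to\infty$ and $a_n^{2p-1}h_n^{d/2}\to0$. Along any subsequence on which $\sigma_n\to\sigma$, $T_n$ converges in law to $\mathcal N(0,\sigma^2)$, and
\begin{equation}\label{mdp}
a_n^{-2}\log\Pr\{\pm T_n>xa_n\}\to-\frac{x^2}{2\sigma^2}\qquad(x>0).
\end{equation}
The limit is read as $-\infty$ if $\sigma=0$.
\item[(iii)] If $\liminf_n\Pr\{|b_n(X)|\le M\}>0$ for some $M$, then $\liminf\sigma_n>0$.
\item[(iv)] If $b_n\to0$ locally in measure, then $\sigma_n^2\to c_p(K)\int f^p$, where
\[
c_p(K)=\int_{[0,1]^d}\int_{\rr^d}\Cov\big(|G(s)|^p,|G(t)|^p\big)\,dt\,ds>0 .
\]
\end{enumerate}
\end{theorem}

For example, take a wavelet estimator with nondecreasing $j_n$, $2^{j_nd}/\log\log n\to\infty$ and $2^{j_nd}/n\to0$. Then for \emph{every} density on $\rr^d$,
\[
\limsup_{n\to\infty}\pm\sqrt{\frac n{2\log\log n}}\big(\|f_n-\ee f_n\|_1-\ee\|f_n-\ee f_n\|_1\big)=\sqrt{c_1(K)}\quad\text{a.s.},
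\]
and \eqref{lil} holds for the true error $\|f_n-f\|_1$. For the histogram, $c_1(K)=1-2/\pi$. The hypothesis of (iii) holds whenever $\|\ee f_n-f\|_1=O((nh_n^d)^{-1/2})$, which includes the usual balance of bias and variance. If the bias dominates everywhere, $\sigma_n$ may tend to zero, and we do not identify the smaller scale of the fluctuations.

For $p=2$ and a wavelet kernel, $G$ has covariance $K$, so $c_2(K)=2$. By orthogonality $T_n$ is then the same for both targets. Theorem \ref{LIL} therefore contains Theorem 1.1 of Lu (2012).

The last theorem shows that for $p=1$, condition (B2) cannot be weakened to a bound by a small constant, and (B3) cannot be omitted.

\begin{theorem}\label{sharp}
Let $d=p=1$ and $g_n=f$.
\begin{enumerate}
\item[(i)] Let $\phi=f=1_{[0,1)}$, and let $j_n$ be nondecreasing with $2^{j_n}\asymp\log\log n$. Then $\sigma_n^2\to\sigma^2=1-2/\pi$, but $\limsup(-T_n)/\sqrt{2\log\log n}<\sigma$ a.s.
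\item[(ii)] Let $K_0=1_{[-1/2,1/2]}$ and $h_n=n^{-1/5}$. There is a density $f$ on $[0,1]$, with $1/2\le f\le3/2$ there, such that $\limsup T_n/\sqrt{\log n}>0$ a.s.
\end{enumerate}
\end{theorem}

Thus \eqref{dev} cannot be improved for the naive kernel estimator with its standard bandwidth, even though the CLT holds. Rounding $h_n$ to a power of two restores \eqref{lil} for every density.

In place of $U$-statistics and strong approximation, the proofs use the fact that the error is a sum of local contributions. Poissonization, removal of a set of small probability, and conditioning on the number of points come from Horv\'ath (1991), Beirlant and Mason (1995), (GMZ) and Zaitsev (2003). The main additional tool is a moment bound, Proposition \ref{main}, which for $p=1$ is uniform over all densities and all bias functions. It controls the removed set at the moderate deviation scale, the oscillation of $T_n$ in $n$, and the dependence between distant sample sizes.

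Section 2 states the variance computations, whose proofs are in the appendix. Section 3 proves the moment bound and a maximal inequality. Section 4 treats moderate deviations, and Section 5 completes the proofs of the theorems. The positive constants $C$ and $c$ may change at each occurrence. They depend only on the data in the hypotheses unless we say otherwise.

\section{Variance Computations}

Write $h=h_n$ and $\nu=nh^d$, and take $n$ so large that $\nu\ge1$. A \emph{cell} is a cube $Q=h(z+[0,1)^d)$ with $z\in\zz^d$, and its enlargement is $Q^*=h(z+[-A,A+1)^d)$. Each point lies in $\Lambda=(2A+1)^d$ enlargements. For $x\in Q$ and for a union of cells $F$, put
\[
f^*(x)=h^{-d}P(Q^*),\qquad \pi(F)=\int_Ff^*=\sum_{Q\subset F}P(Q^*).
\]
Then $\pi(\rr^d)=\Lambda$. By the Lebesgue differentiation theorem and Scheff\'e's lemma, $f^*\to\Lambda f$ almost everywhere and in $L_1$. Also $\max_QP(Q^*)\to0$.

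Let $K_n(x,y)=\nu^{-1/2}K(x/h,y/h)$ and $\ell(z,b)=|z+b|^p-|b|^p$. For a finite point configuration $\xi$, define
\[
Z_n(x)=\int K_n(x,y)(\xi-nP)(dy),\qquad W_n(F)=h^{-d/2}\int_F\ell(Z_n(x),b_n(x))\,dx .
\]
The variable $W_n(Q)$ depends only on the points in $Q^*$.

In the \emph{sample model}, $\xi=\sum_{i\le n}\delta_{X_i}$. In the \emph{Poisson model}, $\xi$ is a Poisson process of intensity $nP$, and expectations carry a tilde. A bar denotes centering in the model at hand. In the sample model, $Z_n=\sqrt\nu(f_n-\ee f_n)$ and $T_n=\overline W_n(\rr^d)$.

The first lemma is the reason that no condition on the bias is needed when $p=1$. The cost of multiplying the bias by $t$ does not depend on the size of the bias.

\begin{lemma}\label{ell}
Let $t\in[1/2,2]$. If $p>1$, let $b,b'$ range over a bounded set. Then
\begin{equation}\label{ell1}
|\ell(z,b)-\ell(z',b')|\le C\big(|z-z'|+|t-1||z'|+|b-tb'|\big)(1+|z|+|z'|)^{p-1}.
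\end{equation}
In particular, $|\ell(z,b)|\le C|z|(1+|z|)^{p-1}$.
\end{lemma}

\begin{proof}
Pass from $(z,b)$ to $(z',b)$, then to $(z',tb')$, then to $(z',b')$. The first two steps use the local Lipschitz bound for $|\cdot|^p$. For the third, the derivative of $\ell(z',\theta b')$ in $\theta\in[1/2,2]$ is almost everywhere $pb'(\chi(z'+\theta b')-\chi(\theta b'))$. If $|\theta b'|\le2|z'|$, its absolute value is at most $C|z'|^p$. Otherwise the mean value theorem bounds it by $C(p-1)|z'||b'|^{p-1}$. For the last assertion take $z'=0$, $b'=b$ and $t=1$.
\end{proof}

\begin{lemma}\label{poi}
Let $Y$ be a compensated Poisson integral with variance $s^2$, whose integrand is bounded by $J$. Then
\[
\te e^{\lambda Y}\le e^{\lambda^2s^2}\quad(|\lambda|\le1/J),\qquad
\te|Y|^r\le(Cr)^rs^2(s+J)^{r-2}\quad(r\ge2).
\]
\end{lemma}

\begin{proof}
The first bound follows from $e^u-1-u\le u^2$ for $|u|\le1$. With $\lambda=1/(s+J)$ it gives $\te\cosh(\lambda Y)-1\le2\lambda^2s^2$. Now use $|u|^r\le(Cr)^r(\cosh u-1)$.
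\end{proof}

In the Poisson model let $V=n^{-1/2}(\xi(\rr^d)-n)$, and put
\[
\tilde\sigma_n^2(F)=\widetilde{\Var}\,W_n(F)-\widetilde{\Cov}(W_n(F),V)^2 .
\]
Thus $\tilde\sigma_n(F)$ is the $L_2$ distance from $\overline W_n(F)$ to the line spanned by $V$. The next three lemmas assume (K), (f) and (B1), and are proved in the appendix.

\begin{lemma}\label{var1}
The sequence $\varsigma_n^2$ is bounded, and $\tilde\sigma_n^2(\rr^d)=\varsigma_n^2+o(1)$.
\end{lemma}

\begin{lemma}\label{var2}
If $\liminf_n\Pr\{|b_n(X)|\le M\}>0$ for some $M$, then $\liminf\varsigma_n^2>0$.
\end{lemma}

\begin{lemma}\label{var3}
Let $\beta(x,s)=\sum_l\alpha_l(x)\beta_l(s)$ be a finite sum, with $\alpha_l$ bounded and continuous and $\beta_l$ bounded, measurable and $\zz^d$-periodic. Suppose that $b_n(x)-\beta(x,x/h_n)\to0$ locally in measure, and put $H_x(s)=\sqrt{f(x)}G(s)+\beta(x,s)$. Then $\varsigma_n^2$ converges to
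\begin{multline*}
\int\!\!\int_{[0,1]^d}\!\int\Cov\big(|H_x(s)|^p,|H_x(t)|^p\big)\,dt\,ds\,dx\\
-\Big(p\int\!\!\int_{[0,1]^d}f(x)\,\ee\chi(H_x(s))\,ds\,dx\Big)^2 .
\end{multline*}
\end{lemma}

Suppose, for instance, that $K$ reproduces polynomials of degree less than $r$ and that $f$ has bounded continuous derivatives of order $r$. Along a subsequence with $nh_n^{2r+d}\to a^2$, $a\ge0$, Taylor's formula shows that the lemma applies with
\[
\beta(x,s)=a\sum_{\alpha_1+\dots+\alpha_d=r}\frac{\partial^\alpha f(x)}{\alpha!}\int K(s,u)(u-s)^\alpha du .
\]
For dyadic bandwidths of optimal order, $nh_n^{2r+d}$ oscillates. This is one reason to state the theorems in terms of $\sigma_n$.

\section{Tail Estimation}

For a random variable $Y$, write $\|Y\|_{(q)}=(\ee|Y|^q)^{1/q}$. The following comparison is standard; see Deheuvels and Mason (1992) and (GMZ).

\begin{lemma}\label{comp}
Let $D$ be a Borel set with $\theta=P(D^c)>0$, and let $V_D=n^{-1/2}(\xi(D)-nP(D))$. The law of $\xi|_D$ in the sample model has a density $w(V_D)\le C\theta^{-1/2}$ with respect to its law in the Poisson model. For fixed $\varepsilon>0$, uniformly in $\theta\ge\varepsilon$ and in the possible values $v$ of $V_D$ with $|v|\le\varepsilon\sqrt n/2$,
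\begin{equation}\label{stir}
\log w(v)=-\tfrac12\log\theta-\frac{v^2}{2\theta}+O\Big(\frac{1+|v|^3}{\sqrt n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The sample is the Poisson process conditioned to have $n$ points. Hence
\[
w(v)=\frac{\Pr\{\mathrm{Poisson}(n\theta)=n\theta-v\sqrt n\}}{\Pr\{\mathrm{Poisson}(n)=n\}},
\]
and both claims follow from Stirling's formula.
\end{proof}

We also need a Bernstein type moment inequality.

\begin{lemma}\label{mom}
Let $\eta_i$ be finitely many independent centered variables with $\sum_i\ee|\eta_i|^r\le(r!)^pv\kappa^{r-2}$ for all integers $r\ge2$. Then for even $q\ge2$,
\[
\Big\|\sum_i\eta_i\Big\|_{(q)}\le C(\sqrt{qv}+q^p\kappa).
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt{qv}+2q^p\kappa$. Expand the $q$th power and note that terms containing a first power vanish. Since $r!\le2q^{r-2}$ for $2\le r\le q$,
\begin{align*}
\ee\Big(\sum_i\frac{\eta_i}t\Big)^q&\le\frac{q!}{q^q}\prod_i\Big(1+\sum_{r=2}^q\frac{q^r\ee|\eta_i|^r}{t^rr!}\Big)\\
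&\le\exp\Big(2^{p-1}\frac{q^2v}{t^2}\sum_{r\ge2}\Big(\frac{q^p\kappa}t\Big)^{r-2}\Big)\le e^{2^pq}.\qedhere
\end{align*}
\end{proof}

For the main estimate, let $h$ be any cell size with $\nu=nh^d\ge1$ and $\max_QP(Q^*)\le1/4$. Split the sample into point processes $\xi_1$ and $\xi_2$ with $m$ and $n-m$ points, where $m\le n$. In the Poisson model they are independent Poisson processes of intensities $mP$ and $(n-m)P$. Fix a constant $C_0$ and put $J=C_0\nu^{-1/2}$. A \emph{field} is a random function
\[
Y(x)=\int\varphi_1(x,\cdot)\,d(\xi_1-mP)+\int\varphi_2(x,\cdot)\,d(\xi_2-(n-m)P)
\]
with $|\varphi_i(x,y)|\le J\,1\{|x-y|\le Ah\}$. Its Poisson variance $s_Y^2(x)=\te Y(x)^2$ is at most $C_0^2f^*(x)$.

\begin{proposition}\label{main}
For each cell $Q$, let $\zeta_Q$ be a function of the restriction of $(\xi_1,\xi_2)$ to $Q^*$. Suppose that for all configurations
\[
|\zeta_Q|\le C_0h^{-d/2}\int_Q(|Y_1|+|Y_2|+e)(1+|Y_3|+|Y_4|)^{p-1}dx,
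\]
where the $Y_i$ are fields and $e\ge0$ is a deterministic integrable function. Put $s=s_{Y_1}+s_{Y_2}+e$ and assume $\|s\|_2\le\delta\le C_0$. If $p>1$, assume also that $f$ is bounded and $\|s\|_\infty\le\delta'\le C_0$. If $p=1$, put $\delta'=0$. Then in both models, for even $q\ge2$,
\begin{equation}\label{mainb}
\Big\|\sum_Q\overline\zeta_Q\Big\|_{(q)}\le C\Big(\sqrt{q\delta}+q^p\big(\delta'h^{d/2}+n^{-1/2}\big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Cells whose indices are congruent modulo $2A+1$ have disjoint enlargements. Since $P(Q^*)\le1/4$, each congruence class can be cut greedily into at most four families with $\sum P(Q^*)\le1/2$. The series $\sum|\zeta_Q|$ is integrable in both models. By Minkowski's inequality and Fatou's lemma, it is enough to treat the sum $S$ of the $\zeta_Q$ over a finite part of one family.

In the sample model, $\|S-\ee S\|_{(q)}\le2\|S-\te S\|_{(q)}$. By Lemma \ref{comp}, applied to $\xi_1$ and to $\xi_2$, the last norm is at most $C$ times the same norm in the Poisson model. We may therefore work in the Poisson model, where the terms of $S$ are independent.

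\emph{The case $p=1$.} Let $s_Q$ be the average of $s$ over $Q$. If $s_Q=0$, then $\zeta_Q=0$ a.s. Otherwise put $\omega=(s+s_Q)/(2s_Q)$. This function has average one on $Q$, and $\omega\ge1/2$ and $s/\omega\le2s_Q$. Jensen's inequality for the probability measure $h^{-d}\omega\,dx$ on $Q$ gives
\[
\cosh(\lambda\zeta_Q)\le\frac13\sum_{Y\in\{Y_1,Y_2,e\}}h^{-d}\int_Q\cosh\Big(\frac{3C_0\lambda h^{d/2}Y(x)}{\omega(x)}\Big)\omega(x)\,dx .
\]
Since $h^{d/2}J=C_0n^{-1/2}$, Lemma \ref{poi} shows that for $|\lambda|\le c\sqrt n$,
\[
\te\cosh(\lambda\zeta_Q)\le\exp(C\lambda^2h^ds_Q^2)\le\exp\Big(C\lambda^2\int_Qs^2\Big).
\]
By symmetrization, $\te\exp(\lambda\overline\zeta_Q)\le\te\cosh(2\lambda\zeta_Q)$. Hence $\te\cosh(\lambda\overline S)\le\exp(C\lambda^2\delta^2)$ for $|\lambda|\le c\sqrt n$. Take $\lambda=\min(\sqrt q/\delta,c\sqrt n)$ and use $|u|^q\le2q^q\cosh u$. This gives $\|\overline S\|_{(q)}\le C(\delta\sqrt q+qn^{-1/2})$, which implies \eqref{mainb}.

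\emph{The case $p>1$.} Put $R_1=|Y_1|+|Y_2|+e$ and $R_2=|Y_3|+|Y_4|$. Both $f^*$ and $J$ are bounded. By Lemma \ref{poi}, for $r\ge2$,
\[
\te R_1^r\le(Cr)^rs^2(\delta'+J)^{r-2},\qquad\te R_2^r\le(Cr)^rf^* .
\]
Using $(1+R_2)^{(p-1)r}\le C^r(1+R_2^{1+(p-1)r})$ and the Cauchy--Schwarz inequality, we get
\[
\te\big[R_1^r(1+R_2)^{(p-1)r}\big]\le(Cr)^{pr}\big(s^2+s\sqrt{f^*}\big)(\delta'+J)^{r-2}.
\]
Jensen's inequality on each cell now yields
\[
\sum_Q\te|\overline\zeta_Q|^r\le(Cr)^{pr}\big(h^{d/2}(\delta'+J)\big)^{r-2}\int\big(s^2+s\sqrt{f^*}\big).
\]
The last integral is at most $C\delta$. Apply Lemma \ref{mom} with $v=C\delta$ and $\kappa=C(\delta'h^{d/2}+n^{-1/2})$.
\end{proof}

\begin{corollary}\label{small}
Assume (K), (f) and (B1). For large $n$, all unions of cells $F$ and all even $q\ge2$, in both models,
\[
\|\overline W_n(F)\|_{(q)}\le C\big(\pi(F)^{1/4}\sqrt q+q^ph^{d/2}\big).
\]
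In particular, $\sigma_n$ is bounded.
\end{corollary}

\begin{proof}
By Lemma \ref{ell}, Proposition \ref{main} applies with $Y_1=Z_n1_F$, $Y_3=Z_n$ and $Y_2=Y_4=e=0$. Here $\delta=C\pi(F)^{1/2}$, $\delta'\le C$ and $n^{-1/2}\le h^{d/2}$.
\end{proof}

We next bound the oscillation of $T_n$. Put $\tau_n=\log(n/h_n)$. The \emph{$\varepsilon$-blocks} are the maximal intervals of integers on which $\lfloor\tau_n/\varepsilon\rfloor$ is constant and, in case (B3)(a), $h_n$ is constant as well.

\begin{proposition}\label{osc}
Assume (K), (f), (B1), (B3) and $h_n^d(\log\log n)^{2p-1}=O(1)$. There is a constant $C$ such that for every small $\varepsilon>0$ and every $\varepsilon$-block $I$ with sufficiently large first element $m_0$, we have $\max_{n\in I}|\sigma_n-\sigma_{m_0}|\le C\varepsilon^{1/4}$ and
\begin{equation}\label{oscb}
\Pr\Big\{\max_{n\in I}|T_n-T_{m_0}|>C\varepsilon^{1/4}\sqrt{\log\log m_0}\Big\}\le(\log m_0)^{-2}.
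\end{equation}
\end{proposition}

\begin{proof}
Let $m<n$ be in $I$, and put $\rho=\tau_n-\tau_m\in[1/n,\varepsilon]$. Use cells of side $h=h_m$, and let
\[
\zeta_Q=h^{-d/2}\int_Q\big(\ell(Z_n,b_n)-\ell(Z_m,b_m)\big)dx .
\]
Then $\sum_Q\overline\zeta_Q=(h_n/h_m)^{d/2}T_n-T_m$. Put $t=(nh_n^d/(mh_m^d))^{1/2}=1+O(\rho)$. By \eqref{ell1}, Proposition \ref{main} applies with
\[
Y_1=Z_n-Z_m,\quad Y_2=(t-1)Z_m,\quad Y_3=Z_n,\quad Y_4=Z_m
\]
and $e=|b_n-tb_m|=\sqrt{nh_n^d}\,|B_n-B_m|$. We have
\[
s_{Y_1}^2(x)=m\int(K_n-K_m)^2(x,y)\,P(dy)+(n-m)\int K_n^2(x,y)\,P(dy).
\]
In case (a), $K_n=\sqrt{m/n}\,K_m$ and $e=0$. In case (b), $m(K_n-K_m)^2$ is a function of $x-y$ with integral at most $C\rho$, and $\|e\|_2+\|e\|_\infty\le C\rho$. In either case we may take $\delta,\delta'\le C\sqrt\rho$.

Let $q$ be even, with $2\le q\le2\log\log m_0+2$. Then $q^ph^{d/2}\le C\sqrt q$, and $q^pn^{-1/2}\le n^{-1/4}\le\rho^{1/4}$ for large $m_0$. Also $\|T_n\|_{(q)}\le C\sqrt q$ by Corollary \ref{small}. It follows that
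\begin{equation}\label{inc}
\|T_n-T_m\|_{(q)}\le C\sqrt q\,(\tau_n-\tau_m)^{1/4}.
\end{equation}
The choice $q=2$ proves the first assertion.

Now let $q$ be the least even integer with $q\ge2\log\log m_0$. We may assume $q\ge8$. For $l\ge0$, cut the interval of length $\varepsilon$ containing $\{\tau_n:n\in I\}$ into $2^l$ equal parts. Let $n(l)$ be the first element of $I$ whose $\tau$-value lies in the same part as $\tau_n$. Then $n(0)=m_0$, and $n(l)=n$ for large $l$. There are at most $2^l$ pairs $(n(l-1),n(l))$. By \eqref{inc},
\[
\Big\|\max_{n\in I}|T_n-T_{m_0}|\Big\|_{(q)}\le C\sqrt q\sum_{l\ge1}2^{l/q}(2^{1-l}\varepsilon)^{1/4}\le C\varepsilon^{1/4}\sqrt q .
\]
Markov's inequality gives \eqref{oscb}, since $\exp(-q)\le(\log m_0)^{-2}$.
\end{proof}

\section{Moderate Deviations}

Throughout this section (K), (f) and (B1) hold, and $a=a_n$ is as in Theorem \ref{CLT}(ii). We use the G\"artner--Ellis theorem, Varadhan's lemma and the contraction principle (Dembo and Zeitouni, 1998). The first lemma is of a classical type; compare Saulis and Statulevi\v cius (1991).

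\begin{lemma}\label{array}
For each $n$, let $\eta_i=\eta_{n,i}$ be finitely many independent centered vectors in $\rr^2$. Suppose that $\ee|\eta_i|^r\le(r!)^pv_i\kappa^{r-2}$ for integers $r\ge2$, where $\sum v_i\le C$, $\max v_i\le C\kappa^2$ and $a^{2p-1}\kappa\to0$. Suppose also that $\Cov(\sum\eta_i)\to\Sigma$. Then $\sum\eta_i$ converges in law to $\mathcal N(0,\Sigma)$. Moreover, $a^{-1}\sum\eta_i$ satisfies the large deviation principle with speed $a^2$ and good rate function
\[
I(z)=\sup_\lambda\big(\lambda\cdot z-\tfrac12\lambda\cdot\Sigma\lambda\big).
\]
\end{lemma}

\begin{proof}
The first claim is Lyapunov's theorem. For the second, the moment assumption gives
\[
\ee|\eta_i|^2(|\eta_i|/\kappa)^{j/p}\le2v_i\big((\lceil j/p\rceil+2)!\big)^p\le C^{j+1}j!\,v_i\qquad(j\ge0).
\]
Therefore $\ee|\eta_i|^2\exp(c(|\eta_i|/\kappa)^{1/p})\le Cv_i$.

Put $\eta_i'=\eta_i1\{|\eta_i|\le a\}$ and $u=(a/\kappa)^{1/p}$, so that $u/a^2\to\infty$. The probability that some $\eta_i'$ differs from $\eta_i$ is at most $Ce^{-cu}$, which is negligible at speed $a^2$. Also $a|\eta_i'|\le(a^2/u)(|\eta_i|/\kappa)^{1/p}$. For fixed $\lambda$, Taylor's formula thus gives
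\[
\ee e^{a\lambda\cdot\eta_i'}=1+\tfrac12a^2\,\ee(\lambda\cdot\eta_i)^2+O\big(v_i(a^3\kappa+a^2e^{-cu})\big).
\]
Since $a\kappa\to0$ and $a^2\max v_i\to0$, we obtain $a^{-2}\log\ee\exp(a\lambda\cdot\sum\eta_i')\to\lambda\cdot\Sigma\lambda/2$. The G\"artner--Ellis theorem completes the proof.
\end{proof}

\begin{proposition}\label{good}
Fix $\varepsilon\in(0,1/2)$. For large $n$ there is a union of cells $F=F_{n,\varepsilon}$, with $\pi(F^c)\le4\Lambda\varepsilon$, that has the following property. Every subsequence has a further subsequence along which, for some $\sigma_\varepsilon\ge0$,
\[
\Var W_n(F)\to\sigma_\varepsilon^2,\qquad\tilde\sigma_n(F)\to\sigma_\varepsilon,
\]
and the conclusions of Theorem \ref{CLT}(ii) hold with $\overline W_n(F)$ and $\sigma_\varepsilon$ in place of $T_n$ and $\sigma$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\varepsilon$.

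\emph{Step 1: the set $F$.} Discard the cells with $P(Q^*)>Mh^d$. There are at most $\Lambda/(Mh^d)$ of them, so their enlargements cover a set of Lebesgue measure at most $\Lambda^2/M$. Since $P$ is absolutely continuous, we can fix $M$ so that these cells have $\pi$-mass at most $\varepsilon$ for every $n$.

Next fix an integer $L\ge2Ad\Lambda/\varepsilon$. For a shift $y\in\{0,\dots,L-1\}^d$, discard the cells whose index $z$ has $(z_i-y_i)\bmod L<2A$ for some $i$. A given cell is discarded for at most a fraction $2Ad/L$ of the shifts. So some shift discards $\pi$-mass at most $\varepsilon$.

The remaining cells fall into groups $F_1,F_2,\dots$, one for each box of $L^d$ cells. The sets $D_i=\bigcup_{Q\subset F_i}Q^*$ are disjoint, and $P(D_i)\le L^dMh^d\le\varepsilon$ for large $n$. Let $i_0\ge0$ be the least integer with $\sum_{i>i_0}P(D_i)\le2\varepsilon$. Put $F=\bigcup_{i\le i_0}F_i$ and $D=\bigcup_{i\le i_0}D_i$. Then $P(D^c)\ge\varepsilon$. Since $\pi(F_i)\le\Lambda P(D_i)$, we also have $\pi(F^c)\le4\Lambda\varepsilon$.

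\emph{Step 2: the Poisson model.} The vectors $\eta_i=(\overline W_n(F_i),V_{D_i})$, $i\le i_0$, are independent. On $F$ we have $f^*\le M$, so Lemmas \ref{ell} and \ref{poi} give $\te|\ell(Z_n,b_n)|^r\le(Cr)^{pr}f^*$ there. By Jensen's inequality, and by Lemma \ref{poi} for the second coordinate,
\[
\te|\eta_i|^r\le(Cr)^{pr}P(D_i)h^{d(r-2)/2}.
\]
Put $U=W_n(F)-\te W_n(F)$, so that $\sum\eta_i=(U,V_D)$. Pass to a subsequence on which
\[
P(D^c)\to\theta\ge\varepsilon,\qquad\widetilde{\Var}\,U\to\alpha,\qquad\widetilde{\Cov}(U,V_D)\to\gamma .
\]
Lemma \ref{array} applies with $v_i=CP(D_i)$, $\kappa=Ch^{d/2}$ and $\Sigma=\left(\begin{smallmatrix}\alpha&\gamma\\\gamma&1-\theta\end{smallmatrix}\right)$. Since $U$ is independent of the points outside $D$, we have $\tilde\sigma_n^2(F)\to\alpha-\gamma^2=:\sigma_\varepsilon^2$.

\emph{Step 3: the sample model.} Keep the same function $U$, with its Poisson centering. By Lemma \ref{comp}, the law of $(U,V_D)$ is now its Poisson law weighted by $w(V_D)\le C$. Let $(U',V')$ have law $\mathcal N(0,\Sigma)$, and let $V''$ be an independent $\mathcal N(0,\theta)$ variable. Then $V'+V''$ is standard normal and has covariance $\gamma$ with $U'$. By \eqref{stir}, for bounded continuous $\varphi$,
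\[
\ee\varphi(U)\to\ee\big[\varphi(U')\theta^{-1/2}e^{-V'^2/(2\theta)}\big]=\ee[\varphi(U')\mid V'+V''=0].
\]
Hence $U$ converges in law to $\mathcal N(0,\sigma_\varepsilon^2)$. By Corollary \ref{small}, $\ee U^4\le C\,\te U^4\le C$. It follows that $\ee U\to0$ and $\Var U\to\sigma_\varepsilon^2$.

Since $a=o(\sqrt n)$, \eqref{stir} also gives $a^{-2}\log w(av)+v^2/(2\theta)\to0$, uniformly for bounded $v$. As $w$ is bounded and the Poisson laws of $(U,V_D)/a$ are exponentially tight, large $v$ may be neglected. By Varadhan's lemma, $(U,V_D)/a$ satisfies the large deviation principle in the sample model, with rate $I(u,v)+v^2/(2\theta)$. By contraction, $U/a$ has rate
\[
\inf_v\Big(I(u,v)+\frac{v^2}{2\theta}\Big)
=\sup_{\lambda,\mu}\Big(\lambda u-\frac{\alpha\lambda^2+2\gamma\lambda\mu+\mu^2}2\Big)=\frac{u^2}{2\sigma_\varepsilon^2}\qquad(u\ne0).
\]
The first equality holds because both sides are the Gaussian rate function of $(U',V'+V'')$ at $(u,0)$. Since $\overline W_n(F)=U-\ee U$, the proof is complete.
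\end{proof}

\begin{proposition}\label{MDP}
Theorem \ref{CLT}(ii) holds, and $\sigma_n-\tilde\sigma_n(\rr^d)\to0$.
\end{proposition}

\begin{proof}
Since $\sigma_n$ is bounded, it suffices to start from any subsequence with $\sigma_n\to\sigma$ and prove the claims along a further subsequence. By a diagonal argument, choose one on which Proposition \ref{good} holds for each $\varepsilon=1/l$, $l\ge3$.

Write $T_n=\overline W_n(F)+R$, where $R=\overline W_n(F^c)$. By Corollary \ref{small}, $\|R\|_{(2)}\le C\varepsilon^{1/4}+o(1)$ in both models, with $C$ independent of $\varepsilon$. So both $\sigma_n$ and $\tilde\sigma_n(\rr^d)$ are within $C\varepsilon^{1/4}+o(1)$ of $\sigma_\varepsilon$. Letting $\varepsilon\to0$ gives $\sigma_\varepsilon\to\sigma$, the claim about $\tilde\sigma_n$, and the CLT.

Now let $q$ be the least even integer with $q\ge\varepsilon^{-1/4}a^2$. Since $a^{2p}h^{d/2}=o(a)$, Corollary \ref{small} gives $\|R\|_{(q)}\le(C\varepsilon^{1/8}+o(1))a$. Hence, with $y=C'\varepsilon^{1/8}$ and $n$ large,
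\[
\Pr\{|R|>ya\}\le\exp(-\varepsilon^{-1/4}a^2).
\]
Up to this error, $\Pr\{\pm T_n>xa\}$ lies between $\Pr\{\pm\overline W_n(F)>(x+y)a\}$ and $\Pr\{\pm\overline W_n(F)>(x-y)a\}$. Let $n\to\infty$ and then $\varepsilon\to0$ to obtain \eqref{mdp}.
\end{proof}

\section{Main Proofs}

From now on $a_n=\sqrt{2\log\log n}$.

\subsection{Theorem \ref{LIL}}

\begin{proof}
By (B2), Proposition \ref{MDP} applies to this sequence. Fix $\gamma>0$ and $0<|x|<1$. There is $c>0$, depending on $\gamma$, such that for all large $n$,
\begin{align}
\Pr\{|T_n|>(\sigma_n+\gamma)a_n\}&\le(\log n)^{-1-c},\label{up}\\
\Pr\{|T_n/a_n-x\sigma_n|<\gamma\}&\ge(\log n)^{-|x|}.\label{low}
\end{align}
Indeed, $\sigma_n$ is bounded, so it suffices to check these along subsequences with $\sigma_n\to\sigma$. If $\sigma=0$, both are immediate from \eqref{mdp}. If $\sigma>0$, the first probability is $(\log n)^{-(1+\gamma/\sigma)^2+o(1)}$. Subtracting two tails shows that the second is at least $(\log n)^{-x^2+o(1)}$.

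(i) \emph{The lower bound.} Let $n_k=k^k$. For $n=n_k$, put
\[
Z'(y)=\sum_{n_{k-1}<i\le n_k}\big(K_n(y,X_i)-\ee K_n(y,X)\big),
\]
and let $T_k'$ be $h_n^{-d/2}\int\ell(Z',b_n)$ minus its mean. The variables $T_k'$ are independent. The field $Y_1=Z_n-Z'$ satisfies $s_{Y_1}^2\le Cf^*/k$.

Let $q$ be the least even integer with $q\ge a_n^2$. Lemma \ref{ell}, Proposition \ref{main} and (B2) give
\[
\|T_{n_k}-T_k'\|_{(q)}\le C\big(k^{-1/4}\sqrt q+q^ph_n^{d/2}\big)=o(a_n).
\]
Therefore $\Pr\{|T_{n_k}-T_k'|>\gamma a_{n_k}\}\le(\log n_k)^{-2}$ for large $k$, and these probabilities are summable. Since $\sum(k\log k)^{-|x|}=\infty$, \eqref{low} implies
\[
\sum_k\Pr\{|T_k'/a_{n_k}-x\sigma_{n_k}|<2\gamma\}=\infty .
\]
By the two Borel--Cantelli lemmas, almost surely $|T_{n_k}/a_{n_k}-x\sigma_{n_k}|<3\gamma$ infinitely often. Let $x$ and $\gamma$ run through the rationals. Since $\sigma_n$ is bounded, almost surely
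\begin{equation}\label{clus}
\liminf_n|T_n/a_n-x\sigma_n|=0\quad\text{for every }x\in[-1,1].
\end{equation}

(ii) \emph{The upper bound.} Let $m_k$ be the first element of the $k$th $\varepsilon$-block. In case (B3)(b), $\tau_n$ is increasing and $\tau_n=O(\log n)$. In case (B3)(a), an interval $[m,n]$ on which the bandwidth is constant meets at most $2+\varepsilon^{-1}\log(n/m)$ blocks. In both cases $k\le(\log m_k)^{1+o(1)}$. Hence $\sum_k(\log m_k)^{-1-c}<\infty$ for every $c>0$.

Apply \eqref{up} at $n=m_k$, Proposition \ref{osc} and the Borel--Cantelli lemma. This gives
\[
\limsup_n\big(|T_n|/a_n-\sigma_n\big)\le\gamma+C\varepsilon^{1/4}\quad\text{a.s.}
\]
Let $\gamma$ and $\varepsilon$ tend to zero. Together with \eqref{clus}, this proves both assertions.
\end{proof}

\subsection{Theorem \ref{CLT}}

\begin{proof}
Part (ii) is in Proposition \ref{MDP}. That proposition, Corollary \ref{small} and Lemma \ref{var1} give (i). Lemma \ref{var2} then gives (iii). For (iv), use Lemma \ref{var3} with $\beta=0$; the subtracted term vanishes because $\chi$ is odd. The limit is positive by (iii).
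\end{proof}

\subsection{Theorem \ref{sharp}}

\begin{proof}[Proof of (i)]
Here $\ee f_n=f$, so Theorem \ref{CLT}(iv) gives $\sigma_n^2\to\sigma^2$. Put $m=2^{j_n}$, and let $Y_i=\nu^{-1/2}(\xi(Q_i)-\nu)$ for the $m$ cells $Q_i$ of $[0,1)$. Then $\sqrt m\,T_n=\sum_i(|Y_i|-\ee|Y_i|)$.

Let $Y$ be standard normal and put $\Psi(\lambda)=\log\ee\exp(-\lambda(|Y|-\ee|Y|))$. In both models $Y_1$ converges in law to $Y$, with bounded variance. Drop the term $|Y_m|$ and apply Lemma \ref{comp} to the other cells, with $\theta=1/m$. Uniformly for $\lambda$ in compact subsets of $(0,\infty)$, this gives
\[
\ee e^{-\lambda\sqrt mT_n}\le C\sqrt m\,e^{\lambda m\ee|Y_1|}\big(\te e^{-\lambda|Y_1|}\big)^{m-1}=e^{m\Psi(\lambda)+o(m)}.
\]

A direct computation gives $\Psi''=1-H'$, where $H$ is the hazard rate of the standard normal law. This hazard rate is strictly convex (Sampford, 1953). Since $\Psi''(0)=\sigma^2$, we have $\Psi(\lambda)<\sigma^2\lambda^2/2$ for $\lambda>0$.

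The numbers $\lambda_n=a_n/(\sigma\sqrt m)$ eventually stay in a compact subset of $(0,\infty)$. So $\Psi(\lambda_n)\le(1-3c)\sigma^2\lambda_n^2/2$ for some fixed $c>0$. Markov's inequality yields
\[
\Pr\{-T_n>(1-c)\sigma a_n\}\le(\log n)^{-1-c+o(1)}.
\]
Proposition \ref{osc} still applies. The blocking argument above therefore gives $\limsup(-T_n)/a_n\le(1-c)\sigma$ a.s.
\end{proof}

\begin{proof}[Proof of (ii)]
We construct a bias whose average sign on each of $L\asymp\log n$ intervals can be set by a small change in the bandwidth. For some $n$, these signs agree with those of the empirical process.

\emph{Step 1: the density.} For a large integer $N$ and $1\le l\le L=\lfloor\frac1{16}\log_{10}N\rfloor$, put
\[
I_l=\Big[\frac{l-1}L,\frac lL\Big),\qquad w_l=10^{-l}N^{-1/4},\qquad\omega=N^{-7/16}.
\]
Write $\{\cdot\}$ for the fractional part. Let $S_N(x)=N^{-1/2}\lfloor5\{x/w_l\}\rfloor$ on $I_l\cap[0,1-\omega)$, and let $S_N=0$ elsewhere. This step function has $O(N^{5/16})$ jumps. Put
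\[
u_N(x)=\frac{S_N(x)-S_N(x-\omega)}\omega .
\]
Then $u_N$ is supported in $[0,1]$, has integral zero, and satisfies $|u_N|\le4N^{-1/16}$. Its primitive $U_N(x)=\omega^{-1}\int_{x-\omega}^xS_N$ is bounded by $4N^{-1/2}$.

Let $\Omega_N$ be the closed $\omega$-neighborhood of the jumps of $S_N$. It has measure $O(N^{-1/8})$, and outside it $u_N=0$ and $U_N=S_N$. Take $N_1$ large and $N_{k+1}=2^{N_k}$, and define
\[
f=1_{[0,1]}+\sum_ku_{N_k}.
\]
This is a density with $1/2\le f\le3/2$ on $[0,1]$.

\emph{Step 2: the sample sizes.} Fix $N=N_k$ with $k$ large. As $n$ runs through $[N,N+N^{24/25}]$, $h_n$ crosses an interval of length at least $cN^{-6/25}\ge2w_1$, in steps of at most $N^{-6/5}$. Any interval of length $2w_l$ contains an interval of length $w_l/5=2w_{l+1}$ on which $\{h/w_l\}$ lies in a prescribed one of the intervals $[1/5,2/5]$ and $[3/5,4/5]$. Also $w_L/5>N^{-6/5}$. Hence for every $\epsilon\in\{-1,1\}^L$ there is $n=n(\epsilon)$ in this range with
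\[
\{h_n/w_l\}\in[1/5,2/5]\ \text{ if }\epsilon_l=1,\qquad\{h_n/w_l\}\in[3/5,4/5]\ \text{ if }\epsilon_l=-1 .
\]
Fix such an $n$, and put $h=h_n$ and $\mu_l=1-2\{h/w_l\}$. Then $\epsilon_l\mu_l\ge1/5$.

\emph{Step 3: the bias.} Let $E$ be the set of points $x$ for which at least one of the following holds:
\begin{itemize}
\item $x$ is within $h$ of an endpoint of some $I_l$, or of a jump of some $u_{N_i}$ with $i<k$;
\item $x\in\Omega_{N_i}$ for some $i\ge k$;
\item $x+h/2$ or $x-h/2$ lies in $\Omega_N$.
\end{itemize}
The first item involves $O(\log N)$ points, so $E$ has measure $O(N^{-1/8})$. Outside $[0,1]\cup E$, both $f_n$ and $f$ vanish. For $x\in I_l\setminus E$, the terms with $i<k$ contribute no bias, and those with $i>k$ contribute $O(1/N)$. Thus
\[
B_n(x)=h^{-1}\big(S_N(x+h/2)-S_N(x-h/2)\big)+O(1/N).
\]
For $\theta\in[1/5,4/5]$, the difference $\lfloor5\{t+\theta\}\rfloor-\lfloor5\{t\}\rfloor$ is at least $1$ if $\{t\}<1-\theta$, and at most $-1$ otherwise. So on $I_l\setminus E$ we have $|B_n|\ge N^{-3/10}/2$, and $\sgn B_n$ agrees with a $w_l$-periodic function of mean $\mu_l$.

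Put $\varphi_n(y)=h^{-1}\int_{y-h/2}^{y+h/2}\sgn B_n$ and $\psi_\epsilon=\sum_l\mu_l1_{I_l}$. Both are bounded by one, and
\begin{equation}\label{phi}
\|\varphi_n-\psi_\epsilon\|_1=O\big(N^{-1/8}+Lh+w_1/h\big)=O(N^{-1/20}).
\end{equation}

\emph{Step 4: linearization.} Let
\[
\Delta=|f_n-f|-|B_n|-(f_n-\ee f_n)\sgn B_n .
\]
Then $0\le\Delta\le2|f_n-\ee f_n|$, and $\Delta=0$ where $|f_n-\ee f_n|\le|B_n|$. On $E$ we have $\ee\Delta=O(N^{-2/5})$. On $[0,1]\setminus E$, Bernstein's inequality gives $\Pr\{\Delta\ne0\}\le2\exp(-cN^{1/5})$. Hence $\sqrt n\,\ee\int\Delta=O(N^{-1/40})$.

Write $\alpha_n(\varphi)=n^{-1/2}\sum_{i\le n}(\varphi(X_i)-\ee\varphi(X))$. By Fubini's theorem, $\sqrt n\int(f_n-\ee f_n)\sgn B_n=\alpha_n(\varphi_n)$. So for large $k$,
\[
T_n\ge\alpha_n(\varphi_n)-1 .
\]
By \eqref{phi} and Bernstein's inequality,
\[
\Pr\{|\alpha_n(\varphi_n-\psi_\epsilon)|>1\}\le2\exp(-cN^{1/20}).
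\]
Since $(n-N)/N\le N^{-1/25}$, Hoeffding's inequality gives
\[
\Pr\{|\alpha_n(\psi_\epsilon)-\alpha_N(\psi_\epsilon)|>1\}\le2\exp(-cN^{1/25}).
\]
These bounds are uniform over the $2^L\le N$ sign vectors. Therefore, almost surely for large $k$, $T_{n(\epsilon)}\ge\alpha_N(\psi_\epsilon)-3$ for all $\epsilon$ at once. Choosing $\epsilon_l$ to be the sign of $\alpha_N(1_{I_l})$, we get
\[
\max_{N\le n\le2N}T_n\ge\frac15\sum_{l=1}^L|\alpha_N(1_{I_l})|-3 .
\]

Each $\alpha_N(1_{I_l})$ has variance of order $1/L$ and fourth moment $O(L^{-2})$. By H\"older's inequality, the sum has mean at least $c\sqrt L$. Changing one observation changes the sum by at most $2/\sqrt N$. By the bounded difference inequality, it falls below $c\sqrt L/2$ with probability at most $\exp(-c'L)$. This is summable along $N_k$, and $L\asymp\log N$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\renewcommand{\theequation}{A.\arabic{equation}}
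\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{var1}]
Write $\ell_x=\ell(Z_n(x),b_n(x))$, and for $x\in Q$ put $V_x=\nu^{-1/2}(\xi(Q^*)-nP(Q^*))$. Independence of the Poisson process on disjoint sets gives
\begin{equation}\label{A1}
\begin{split}
\widetilde{\Var}\,W_n(\rr^d)&=\int\!\!\int_{|u|\le2A}\widetilde{\Cov}(\ell_x,\ell_{x+hu})\,du\,dx,\\
\widetilde{\Cov}(W_n(\rr^d),V)&=\int\widetilde{\Cov}(\ell_x,V_x)\,dx .
\end{split}
\end{equation}
By Lemmas \ref{ell} and \ref{poi}, $\te\ell_x^2\le Cf^*(x)$, and $\te V_x^2=f^*(x)$. So the two integrands are bounded by $C(f^*(x)+f^*(x+hu))$ and $Cf^*(x)$. These bounds converge in $L_1$.

Fix $u$ and a Lebesgue point $x$ of $f$. Compare the vectors
\[
\big(Z_n(x),Z_n(x+hu),V_x\big)\quad\text{and}\quad\sqrt{f(x)}\big(G(x/h),G(x/h+u),\mathcal W(Q^*/h)\big).
\]
Each covariance of the first vector has the form $\int\varphi(v)f(hv)\,dv$. Here $\varphi$ is uniformly bounded and supported within a bounded distance of $x/h$. This differs by $o(1)$ from $f(x)\int\varphi$, which is the corresponding covariance of the second vector.

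The integrands defining the first vector are $O(\nu^{-1/2})$, so its cumulants of order three and higher tend to zero. Along any subsequence on which the covariances converge, both vectors therefore have the same Gaussian limit, with bounded moments of all orders. They can then be coupled so that their difference tends to zero in every $L_r$. By \eqref{ell1} with $b'=b$ and $t=1$, replacing the first vector by the second changes each integrand in \eqref{A1} by $o(1)$, whatever the values of $b_n$.

The new integrands are bounded by $Cf(x)$. By Vitali's theorem, the integrals also change by $o(1)$. The first new integrand is the covariance in \eqref{vs}. By Gaussian integration by parts and $\int K(s,v)\,dv=1$, the second equals $pf(x)\ee\chi(H_{n,x}(0))$ for almost every $x$. This proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var2}]
Replace $\xi-nP$ by the Gaussian noise $\sqrt{nf}\,d\mathcal W$, which has the same covariance. We keep the letters $Z_n$, $V$ and $V_x$. Let $T^G=\sum_Q\overline W_n(Q)$. This series converges in $L_2$, because each term is correlated with boundedly many others and $\sum_Q\Var W_n(Q)\le C$. The preceding proof applies without change and gives
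\[
\varsigma_n^2=\Var T^G-\Cov(T^G,V)^2+o(1).
\]
Since $V$ is a unit vector in the first Wiener chaos, $\Var T^G-\Cov(T^G,V)^2$ is at least the variance of the second chaos component of $T^G$.

Put $R(x,y)=\Cov(Z_n(x),Z_n(y))$. If $R(x,x)>0$, let $\omega(x)$ be the second derivative of $b\mapsto\ee|Z_n(x)+b|^p$ at $b_n(x)$. Otherwise let $\omega(x)=0$. This derivative is the convolution of a Gaussian density with the positive measure $(|\cdot|^p)''$. So it is a positive continuous function of $(b_n(x),R(x,x))\in\rr\times(0,\infty)$. The second chaos component of $\ell_x$ is $\frac12\omega(x)(Z_n(x)^2-R(x,x))$. Hence
\begin{equation}\label{A2}
\varsigma_n^2\ge\frac1{2h^d}\iint\omega(x)\omega(y)R(x,y)^2\,dx\,dy-o(1).
\end{equation}

Let $E_n$ be the set on which $|x|$, $|b_n(x)|$, $f(x)$ and $f^*(x)$ are at most $M$ and $\ee f_n(x)\ge1/M$. We have $\ee f_n\to f$ and $f^*\to\Lambda f$ almost everywhere. So for $M$ large, the hypothesis gives $\liminf P(E_n)>0$. The Lebesgue measure $|E_n|\ge P(E_n)/M$ is then bounded below for large $n$.

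Note that $\Cov(Z_n(x),V_x)=\ee f_n(x)$ and $\Var V_x=f^*(x)$. On $E_n$ it follows that $M^{-3}\le R(x,x)\le CM$, and so $\omega\ge c$.

Let $Q$ be a cell meeting $E_n$, and let $V_Q$ be the common value of $V_x$ on $Q$. Apply the Cauchy--Schwarz inequality to the covariance of $\int_{Q\cap E_n}\omega Z_n^2$ and $V_Q^2$. This gives
\[
\iint_{(Q\cap E_n)^2}\omega(x)\omega(y)R(x,y)^2\,dx\,dy
\ge\frac1{M^2}\Big(\int_{Q\cap E_n}\omega\,(\ee f_n)^2\Big)^2\ge c|Q\cap E_n|^2 .
\]
Only $O(h^{-d})$ cells meet $E_n$, so $\sum_Q|Q\cap E_n|^2\ge ch^d|E_n|^2$. The integrand in \eqref{A2} is nonnegative, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var3}]
Write both integrands of \eqref{vs} as covariances, as in the proof of Lemma \ref{var1}. They are bounded by $Cf(x)$, and the first vanishes for $|u|>2A$. By \eqref{ell1}, the continuity of the $\alpha_l$ and dominated convergence, we may replace $b_n(x)$ by $\beta(x,x/h)$ and $b_n(x+hu)$ by $\beta(x,x/h+u)$.

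Each of the two integrals then has the form $\int\Theta(f(x),\alpha(x),x/h)\,dx$, where $\alpha=(\alpha_l)$. The function $\Theta$ is periodic in its last argument. It is continuous in the other arguments, uniformly in the last, and the integrand is at most $Cf(x)$ in absolute value.

We may therefore restrict $x$ to a bounded set on which $f$ is bounded, and approximate $(f,\alpha)$ there uniformly by simple functions. For simple functions, the Riemann--Lebesgue lemma for bounded periodic functions replaces the last argument by an average over $[0,1]^d$. This gives the stated limit.
\end{proof}

\end{document}
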